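\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Is}{\mathsf{I}}
\newcommand{\Js}{\mathsf{J}}
\newcommand{\Ss}{\mathsf{S}}
\newcommand{\Nrm}{\mathrm{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pe}{P_{\mathrm{e}}}
\newcommand{\nsc}{n_{\mathrm{SC}}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
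\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Threshold of the Pooled Data Problem\\ under Arbitrary Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the labels of $p$ items from pooled tests, where the vector of label counts in each pool is observed through a noisy channel. Scarlett and Cevher gave a mutual information lower bound on the number of tests for general channels, and asked whether it is tight. For Bernoulli testing with polynomially many tests, we find the exact threshold for \emph{every} channel. The channel need not be smooth or monotone, and it may depend on $p$ in any way. The threshold $n^*$ is given by one finite-dimensional variational formula. With $(1-\eta)n^*$ tests, every decoder fails with probability tending to one. With $(1+\eta)n^*$ tests, all labels can be recovered, up to a global exchange of equally frequent labels. We deduce that the bound of Scarlett and Cevher is tight up to a constant factor that does not depend on the channel, and that this factor cannot be removed.
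\end{abstract}

\section{Introduction}

Suppose that each of many items carries one of a few labels, and that the labels can only be probed in bulk: we select a pool of items, and learn something about how many of them carry each label. Recovering all of the labels from such tests is known as the \emph{pooled data} problem \cite{Wan16,Ala19}.

When the counts are observed exactly, the upper bound of El Alaoui et al.\ \cite{Ala19} and the lower bound of Scarlett and Cevher \cite{SC17} meet at a phase transition. The latter work also introduced a general noisy model, and proved a lower bound for it in terms of mutual information. It left open the problem of finding upper bounds and deciding whether this lower bound is tight. The obstacle identified there is that every label is carried by a constant fraction of the items, whereas general upper bounds in group testing and sparse recovery \cite{Ati12,SC17b} rely on sub-linear sparsity.

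In this paper, we solve this problem for Bernoulli testing. We show that there is a phase transition for every noise model, and we locate it.

\subsection{Problem setup}\label{sec:setup}

There are $p$ items and $d\ge2$ labels, and we identify the label $t\in[d]$ with the basis vector $e_t\in\RR^d$. The label vector $\beta=(\beta_1,\dots,\beta_p)$ is uniform on the set $\Bc(\pi)$ of sequences with empirical distribution $\pi$. Both $d$ and $\pi$ are fixed, and all entries of $\pi$ are positive.\footnote{As usual, $\pi$ is rounded so that $p\pi$ is integral. Our estimates are uniform under this rounding.}

A test is a vector $X\in\{0,1\}^p$. We consider \emph{Bernoulli testing}, in which the entries of all $n$ tests are independent $\mathrm{Bernoulli}(q)$ variables, for a fixed $q\in(0,1)$. Given $\beta$ and the tests, the outcomes are drawn independently according to
\begin{equation}
Y\sim W_{N(\beta,X)},\qquad N(\beta,X)=\sum_{j=1}^pX_j\beta_j .
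\end{equation}
The channel $W=(W_x)$ is any family of distributions on a standard Borel space, indexed by count vectors. It is known to the decoder, and both the channel and its output space may change arbitrarily with $p$. We extend it to all $x\in\ZZ^d$ by clipping each count to its possible range. This is the general noisy model of \cite{SC17}.

The error probability of a decoder is $\pe=\PP[\hat\beta\ne\beta]$. A channel may be unable to tell two equally frequent labels apart, even when it determines which items share a label. We therefore say that $\hat\beta$ is \emph{correct up to relabeling} if $\hat\beta=\sigma\beta$ for a permutation $\sigma$ of $[d]$ that preserves $\pi$. If the entries of $\pi$ are distinct, this just means that $\hat\beta=\beta$. We write $P_b$ for the law of $(X,Y)$ given $\beta=b$, and
\[
h(b,b')=1-\int\sqrt{dP_b\,dP_{b'}}
\]
for the squared Hellinger distance.

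\subsection{Contributions and comparisons to existing bounds}

We first recall the bound of \cite{SC17}. Given $\bell=(\ell_1,\dots,\ell_d)$, a genie hides $\ell_t$ random items of each label $t$, and reveals the labels $\beta_{S_{\bell}^c}$ of the others. Let $|\Bc_{\bell}(\pi)|$ be the number of ways to complete the revealed labels. By \cite[Thm.~2]{SC17}, every decoder satisfies
\begin{equation}\label{eq:SC}
n\,I(\beta;Y\,|\,\beta_{S_{\bell}^c},X)\ge(1-\pe)\log|\Bc_{\bell}(\pi)|-\log2 .
\end{equation}
Thus $\pe\to0$ requires $n\ge(1-o(1))\nsc$, where
\begin{equation}
\nsc=\max_{\bell\,:\,|\Bc_{\bell}(\pi)|\ge3}\ \frac{\log|\Bc_{\bell}(\pi)|-\log2}{I(\beta;Y\,|\,\beta_{S_{\bell}^c},X)} .
\end{equation}

Existing upper bounds with noise concern particular channels or particular regimes. Tan et al.\ \cite{Tan23} analyze approximate message passing when $n$ is proportional to $p$. For sub-linear sparsity, Hahn-Klimroth and Kaaser \cite{HK22} and Li et al.\ \cite{Li26} study Gaussian and item-level noise, and the latter obtain bounds that match in order in the Gaussian case.

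The closest general results are the replica formulas for generalized linear models, due to Barbier et al.\ \cite{Bar19} and extended to several indices by Aubin et al.\ \cite{Aub18}. Our formula is built from the same two potentials as theirs. Those results take a fixed channel acting on the counts at scale $\sqrt p$, assume $n=\Theta(p)$, and determine the conditional entropy of the signal up to $o(p)$. This does not suffice here. A pooled data channel may respond to a change of one in a count, the threshold may be far below or far above $p$, and exact recovery may be decided by $p^{o(1)}$ items.

Our contributions are as follows (see also Table~\ref{tbl}).
\begin{enumerate}
\item We give a formula for the threshold $n^*$ of an arbitrary channel, and prove both achievability and a strong converse (Theorem~\ref{thm:main}).
\item We prove that $n^*=\Theta(\nsc)$, with constants that are independent of the channel (Theorem~\ref{thm:tight}). An example shows that $n^*/\nsc$ need not tend to one. This answers the tightness question of \cite{SC17} for Bernoulli testing.
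\item We evaluate the formula in several examples, which show that the threshold can be decided by a linear number of errors, by $p^{o(1)}$ errors, or by any power of $p$ in between.
\end{enumerate}

\begin{table}
\centering
\begin{tabular}{|l|c|c|}
\hline
Noise model & Necessary for $\pe\to0$ \cite{SC17} & Phase transition (this paper)\\
\hline\hline
Arbitrary & $\nsc$ & $n^*=\Theta(\nsc)$\\
Gaussian, constant SNR, $q=\frac12$ & $4\sigma^2p\log p$ & $16\sigma^2p\log p$\\
As above, a fraction $p^{-\gamma}$ exact & not evaluated & $16\gamma\sigma^2p\log p$\\
\hline
\end{tabular}
\caption{The number of tests, up to $1+o(1)$ factors. The threshold $n^*$ is defined in \eqref{eq:nstar}.}\label{tbl}
\end{table}

Our proofs draw on several known ideas. Trading tests for Gaussian side information along an adaptively chosen path is due to Barbier and Macris \cite{BM19}. The use of a maximum principle, and of monotonicity in the positive semidefinite order, comes from the Hamilton--Jacobi approach to inference \cite{CX21,DM23}. Lemma~\ref{lem:cells} is in the spirit of the measure decompositions in \cite{Mon08,Eld20}, and the genie that reveals groups of labels is adapted from \cite{SC17}. The main new point is that the information in a test is estimated with small \emph{relative} error, uniformly over all channels and down to a polylogarithmic number of unknown labels.

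\medskip\noindent\textbf{Notation.}
Logarithms are natural. We set $L=\log p$, $\kappa=q(1-q)$, and $D_\pi=\diag(\pi)$. For symmetric matrices, $\preceq$ is the positive semidefinite order and $\ip{\Lambda}{V}=\tr(\Lambda V)$. The binary entropy function is $h_2$, and $D(\cdot\|\cdot)$ is the relative entropy. A subscript $\mu$ on $H$ or $I$ means that $\beta$ has law $\mu$. The positive constants $c,C$ may change from line to line, and $p$ is always taken to be large.

\section{Main results}

\subsection{Phase transition for general noise models}

Suppose that the current posterior distribution of the label of item $j$ is $m_j$. The average posterior covariance $\frac1p\sum_j(\diag(m_j)-m_jm_j^T)$ is then a \emph{Laplacian}, meaning a matrix of the form
\begin{equation}
V=\sum_{s<t}v_{st}(e_s-e_t)(e_s-e_t)^T,\qquad v_{st}\ge0 .
\end{equation}
The edge weight $v_{st}=\frac1p\sum_jm_{js}m_{jt}$ measures the confusion between labels $s$ and $t$. Our formula compares an entropy term and an information term at each level of confusion $V$. We use the following definitions.

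\begin{itemize}
\item Let $\Gc$ be a partition of $[d]$ into \emph{classes}. Let $\Hc_\Gc$ be the space of vectors that sum to zero on each class, and let $\Pi_\Gc$ be the orthogonal projection onto it. Let $\Kc_\Gc$ be the set of matrices $0\preceq V\preceq D_\pi$ whose range is $\Hc_\Gc$. A Laplacian $V\preceq D_\pi$ lies in $\Kc_\Gc$ when $\Gc$ is the set of its connected components.

\item For $x\in\RR^d$, let $\bar x$ list the class totals of $x$, and let $\check x$ list the entries of $x$ other than the last one in each class. The map $x\mapsto(\bar x,\check x)$ is a linear bijection that maps $\ZZ^d$ onto $\ZZ^d$. Let $\rho(x)\in\ZZ^d$ be the result of rounding $x$ in these coordinates.

\item For $V\in\Kc_\Gc$, draw
\begin{equation}\label{eq:model}
Z\sim\Nrm\big(qp\pi,\ \kappa p(D_\pi-V)\big),\qquad N^*\sim\Nrm(Z,\kappa pV),\qquad Y\sim W_{\rho(N^*)},
\end{equation}
and set $\Is(V)=I(N^*;Y\,|\,Z)$. This is the information in one test whose counts can already be predicted with error covariance $\kappa pV$.

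\item Let $B\in\{e_1,\dots,e_d\}$ have law $\pi$, and let $g\sim\Nrm(0,\Id)$ be independent of $B$. For $\Lambda,V\succeq0$, set
\begin{equation}
\psi(\Lambda)=H(B\,|\,\Lambda^{1/2}B+g),\qquad \Ss(V)=\inf_{\Lambda\succeq0}\Big\{\psi(\Lambda)+\tfrac12\ip{\Lambda}{V}\Big\}.
\end{equation}
The function $\Ss$ does not depend on the channel.

\item Let $\Vc_p$ be the set of nonzero Laplacians $V\preceq D_\pi$ whose nonzero eigenvalues are all at least $L^9/p$.
\end{itemize}
The threshold is
\begin{equation}\label{eq:nstar}
n^*=\sup_{V\in\Vc_p}\frac{p\,\Ss(V)}{\Is(V)}\ \in(0,\infty].
\end{equation}

\begin{thm}\label{thm:main}
\emph{(Arbitrary noise)} Consider the setting of Section~\ref{sec:setup} with any sequence of channels. Fix $\eta\in(0,1)$, and suppose that $n\le p^{O(1)}$.
\begin{enumerate}
\item[(i)] If $n\le(1-\eta)n^*$, then for every decoder, the probability of being correct up to relabeling tends to zero. In particular, $\pe\to1$.
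\item[(ii)] If $n\ge(1+\eta)n^*$, then some decoder is correct up to relabeling with probability tending to one. Moreover, $\pe\to0$ is then achievable if and only if $n\,h(\beta,\sigma\beta)\to\infty$ for every permutation $\sigma\ne\mathrm{id}$ that preserves $\pi$.
\end{enumerate}
\end{thm}

The quantity $h(\beta,\sigma\beta)$ does not depend on $\beta$, and the last condition is vacuous when the entries of $\pi$ are distinct.

\begin{rem}
If $n^*$ grows faster than every polynomial, part (i) shows that no polynomial number of tests suffices. Some restriction on $n$ is needed for a phase transition. For $d=2$ and $q=\frac12$, consider the channel that only reports whether the pool is exactly the set of items with label~$1$. With $a2^p$ tests, the optimal success probability tends to $1-e^{-a}$.
\end{rem}

\subsection{Tightness of the mutual information bound}

\begin{thm}\label{thm:tight}
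\emph{(Tightness up to a constant)} There is a constant $C_0$, depending only on $d$ and $\pi$, such that every sequence of channels with $\nsc\le p^{O(1)}$ satisfies, for large $p$,
\[
(1-o(1))\,\nsc\le n^*\le C_0\,\nsc .
\]
\end{thm}

In the following examples, we use the fact that $\Ss(V)=(2+o(1))\tau\log\frac1\tau$ as $\tau=\tr V\to0$ (Lemma~\ref{lem:S}).

\medskip\noindent\textbf{Example 1: Noiseless testing.}
Let $\Gc$ merge the $d-r+1$ most frequent labels and keep the others separate, and let $\pi^{(r)}$ be the law of the class of $B$. For $V=\EE\Cov(B\,|\,\text{class})$, we have $\Ss(V)=H(\pi)-H(\pi^{(r)})$ and $\Is(V)=(\frac{d-r}2+o(1))L$. These choices give the terms of the noiseless threshold $\frac pL\max_r\frac{2(H(\pi)-H(\pi^{(r)}))}{d-r}$ of \cite{Ala19,SC17}.

\medskip\noindent\textbf{Example 2: Gaussian noise.}
Let $W_x=\Nrm(x,p\sigma^2\Id)$ for a fixed $\sigma^2>0$. The low-SNR expansion of mutual information \cite{GSV05} gives $\Is(V)=(1+o(1))\frac{\kappa\tau}{2\sigma^2}$ as $\tau\to0$. When $\tau$ is bounded away from zero, the ratio in \eqref{eq:nstar} is $O(p)$. Hence
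\[
n^*=(4+o(1))\,\sigma^2pL/\kappa .
\]
For $q=\frac12$, this is four times the explicit lower bound in \cite{SC17}.

No choice of $\bell$ closes the gap. Let $k=\sum_t\ell_t-\max_t\ell_t$. Then $\log|\Bc_{\bell}(\pi)|\le\min\{kL,p\log d\}$, and the expected conditional covariance of the counts has trace at least $\kappa k$. The same expansion gives $\nsc\le(2+o(1))\sigma^2pL/\kappa$. Thus $C_0$ cannot be replaced by $1+o(1)$.

\medskip\noindent\textbf{Example 3: Occasional exact readings.}
Modify Example~2 so that, with probability $p^{-\gamma}$, a test reports its counts exactly, where $\gamma\in(0,1)$. This adds $p^{-\gamma+o(1)}$ to $\Is(V)$. The supremum moves to $\tau=p^{-\gamma+o(1)}$, and
\[
n^*=(4\gamma+o(1))\,\sigma^2pL/\kappa .
\]
Thus a polynomially small fraction of exact readings changes the leading constant.

\medskip\noindent\textbf{Example 4: Majority votes.}
Let $d=2$ and $\pi=(\frac12,\frac12)$, and let $Y$ indicate whether $N_1>N_2$. Write $V=\frac v4(e_1-e_2)(e_1-e_2)^T$. Since $\Is(V)\ge c\sqrt v$, small values of $v$ are irrelevant, and
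\[
\frac{n^*}p\to\max_{0<v\le1}\frac{\Ss(V)}{\EE\,h_2\big(\Phi\big(g\sqrt{(1-v)/v}\big)\big)},
\]
where $g$ is standard normal with distribution function $\Phi$. This is the replica expression for the teacher--student perceptron with binary weights \cite{Gyo90}, whose transition is reported to be near $1.249$ in \cite{Bar19}.

\section{Proofs}

We first state the estimates that we need, and then deduce the two theorems. The lemmas are proved in the supplementary material, and their error terms are uniform over channels.

\subsection{Preliminary results}\label{sec:prelim}

\textbf{Bounded likelihood ratios.}
Fix a constant $A\ge d+1$ with $n\le p^{A-3}$. Let $\bar W$ be the average of $W_x$ over the at most $p^A$ possible count vectors, and replace $W_x$ by $(1-p^{-A})W_x+p^{-A}\bar W$.

This changes error probabilities by $o(1)$, $\sqrt h$ by $O(p^{-A/2})$, and the mutual information of one test by $O(Lp^{-A})$. Since $p\Ss(V)\ge1$ on $\Vc_p$ (Lemma~\ref{lem:S}), it changes $1/n^*$ by $O(Lp^{-A})=o(1/n)$. After slightly decreasing $\eta$, we may therefore assume that
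\begin{equation}\label{eq:bounded}
w_x:=dW_x/d\bar W\in[p^{-A},p^A].
\end{equation}
Note also that $\Is\le AL$, so the choice $V=D_\pi-\pi\pi^T$ gives $n^*\ge cp/L$.

\medskip\noindent\textbf{Side information.}
Let $O_\Lambda=(\Lambda^{1/2}\beta_j+g_j)_{j\le p}$, with independent standard Gaussian vectors $g_j$. Let $U_\Gc$ list the class of each item's label. Define
\begin{equation}\label{eq:data}
\Dc=\big(\text{a $\mathrm{Poisson}(\nu)$ number of tests with their outcomes},\ O_\Lambda,\ U_\Gc\big),\qquad F(\nu,\Lambda,\Gc)=\tfrac1pH(\beta\,|\,\Dc).
\end{equation}
Two independent observations $O_\Lambda$ and $O_{\Lambda'}$ are together equivalent to $O_{\Lambda+\Lambda'}$. With $(X,Y)$ denoting a fresh test, we have
\begin{equation}\label{eq:deriv}
\partial_\nu F=-\frac1pI(\beta;Y\,|\,X,\Dc),\qquad -2\nabla_\Lambda F=\frac1p\sum_j\EE\Cov(\beta_j\,|\,\Dc).
\end{equation}
The second identity is the I-MMSE relation \cite{GSV05,RPD18}. It holds for any prior, and its right-hand side is nonincreasing in $\Lambda$ for the order $\preceq$. The function $\psi$ is convex with bounded Hessian \cite{RPD18}, since its second derivative in a direction $\Gamma$ is $\frac12\EE\tr[(\Gamma\Cov(B\,|\,\Lambda^{1/2}B+g))^2]$.

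\begin{lem}\label{lem:S}
The function $\Ss$ is nondecreasing and concave, with values in $[0,\log d]$.
\begin{enumerate}
\item[(a)] For Laplacians $V$ with $\tau=\tr V\le1$, we have $\Ss(V)=\Theta(\tau\log\frac2\tau)$. Moreover, $\Ss(V)=(2+o(1))\tau\log\frac1\tau$ as $\tau\to0$.
\item[(b)] If $V\succeq\gamma\Pi_\Gc$ has range $\Hc_\Gc$ and $\epsilon\le\frac12$, then $\Ss(V+\epsilon\Id)\le(1+\epsilon/\gamma)\Ss(V)+C\epsilon\log\frac1\epsilon$.
\item[(c)] If $V\succeq0$ has range $\Hc_\Gc$, then $F(0,\Lambda,\Gc)\ge\Ss(V)-\frac12\ip{\Lambda}{V}-CL/p$.
\end{enumerate}
\end{lem}

In the model \eqref{eq:model}, define the Hellinger counterpart of $\Is$ by
\[
\Js(V)=\int\EE\Var\Big(\sqrt{w_{\rho(N^*)}(y)}\ \Big|\ Z\Big)\,\bar W(dy).
\]

\begin{lem}\label{lem:I}
Fix a partition $\Gc$.
\begin{enumerate}
\item[(a)] On $\{V\in\Kc_\Gc:V\prec D_\pi\}$, the function $\Is$ is smooth, $\nabla\Is\succeq0$, and $V\preceq V'$ implies $\nabla\Is(V)\succeq\nabla\Is(V')$. In particular, $\Is$ is concave along positive semidefinite directions, and $\ip{\nabla\Is(V)}{V}\le\Is(V)$.
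\item[(b)] On $\Kc_\Gc$, the function $\Is$ is nondecreasing, and $\Is(aV)\ge a\Is(V)$ for $a\in(0,1]$.
\item[(c)] If $K\ge1$ and $KV\in\Kc_\Gc$, then $\Is(KV)\le(2K+CL)\Js(V)+p^{-A}$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:var}
For $\Dc$ as in \eqref{eq:data}, the variable $\imath=-\log\PP[\beta\,|\,\Dc]$ satisfies
\[
\Var\imath\le CLp\,\nu|\partial_\nu F|+2p\tr\Lambda\le Cp(L+\tr\Lambda).
\]
\end{lem}

For a law $\mu$ on $\Bc(\pi)$, let $m_j=\EE_\mu\beta_j$ and $V_\mu=D_\pi-\frac1p\sum_jm_jm_j^T$. We call $\mu$ \emph{pure} if, for independent $\beta,\beta'\sim\mu$, with probability at least $1-e^{-L^2/2}$ all entries of
\begin{equation}\label{eq:pure}
\frac1p\sum_j(\beta_j-m_j)m_j^T\qquad\text{and}\qquad\frac1p\sum_j(\beta_j-m_j)\beta_j'^{\,T}
\end{equation}
are at most $p^{-1/5}$ in absolute value. From now on, we fix
\[
\delta=p^{-1/(100d)}.
\]

\begin{lem}\label{lem:cells}
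Let $\Dc$ be as in \eqref{eq:data}, with $\tr\Lambda\le p^{1/10}$. There is a function $\Cc$ of $(\beta,\Dc)$ with $H(\Cc\,|\,\Dc)\le2\sqrt p$ such that the law $\mu$ of $\beta$ given $(\Dc,\Cc)$ is always pure. For each $\lambda\in[\delta^5,1]$, with probability $1-o(1)$, the following hold for all unit vectors $u$ and all refinements $\Gc'$ of $\Gc$:
\begin{align}
u^TV_\mu u&\ge\tfrac2\lambda\big(F(\nu,\Lambda,\Gc)-F(\nu,\Lambda+\lambda uu^T,\Gc)\big)-C\delta^5,\label{eq:cov}\\
H_\mu(U_{\Gc'})&\ge p\big(F(\nu,\Lambda,\Gc)-F(\nu,\Lambda,\Gc')\big)-p^{0.7}.\label{eq:split}
\end{align}
\end{lem}

The next two lemmas bound the information in fresh tests from above and from below.

\begin{lem}\label{lem:upper}
Fix $\epsilon>0$ and let $V_0\in\Vc_p\cap\Kc_{\Gc_0}$. Let $\Dc$ be any side information that determines $U_{\Gc_0}$, and set $m_j=\EE[\beta_j|\Dc]$ and $R=\frac1p\sum_j(\beta_j-m_j)(\beta_j-m_j)^T$. There is a random $V'\in\Kc_{\Gc_0}$ with $V'\preceq R+\epsilon V_0$ such that a batch of fresh tests, whose size is independent and has mean $\nu\le p^A$, satisfies
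\[
I(\beta;\mathrm{batch}\,|\,\Dc)\le(1+o(1))\,\nu\,\EE\Is(V')+CL .
\]
If $\Dc$ determines the empirical distribution of the pairs $(m_j,\beta_j)$, then $CL$ can be replaced by $e^{-cL^2}$.
\end{lem}

\begin{lem}\label{lem:lower}
Let $\mu$ be pure, and let $U_\Gc$ be constant under $\mu$. Suppose that the edges of $V_\mu$ of weight at least $c\delta^2$ connect each class of $\Gc$. Then $I_\mu(\beta;Y|X)\ge(1-o(1))\Is(V_\mu)-e^{-cL^2}$.
\end{lem}

Finally, let $r(b,b')$ be the minimum Hamming distance between $\sigma b$ and $b'$ over all permutations $\sigma$ of $[d]$. This is a pseudometric on $\Bc(\pi)$ that vanishes exactly on relabelings.

\begin{lem}\label{lem:hel}
Suppose that $n^*\le p^{A-2}$. Let $b,b'\in\Bc(\pi)$ and $r=r(b,b')$.
\begin{enumerate}
\item[(a)] If $r\ge L^{11}$, then $n^*h(b,b')\ge cr/L$.
\item[(b)] If $1\le r\le2p\delta^{1/4}$, then $n^*h(b,b')\ge(1-o(1))\,r\log(p/r)$.
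\end{enumerate}
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}(i)}

\textbf{Step 1: Reduction to an entropy bound.}
Let $H(\nu)=pF(\nu,0,\{[d]\})$ be the entropy of $\beta$ given $\mathrm{Poisson}(\nu)$ tests. We will show that, for any fixed $\eta\in(0,1)$, any $\nu\le p^A$, and any $V_0\in\Vc_p$,
\begin{equation}\label{eq:claim}
\nu\,\Is(V_0)\le(1-\eta)\,p\,\Ss(V_0)\quad\Longrightarrow\quad H(\nu)\ge L^3\ \text{ for large }p.
\end{equation}

Let us first see why this suffices. Since $n^*\ge cp/L$ and extra tests can only help, we may assume that $n\ge\sqrt p$. Applying \eqref{eq:claim} with $\eta/3$ in place of $\eta$ gives $L^3\le H(\nu)\le p\log d$ for all $\nu\in[(1+\frac\eta4)n,(1+\frac\eta2)n]$. By the mean value theorem for $\log H$, some $\nu$ in this interval has $\nu|H'(\nu)|\le CLH(\nu)$.

At this $\nu$, Lemma~\ref{lem:var} gives $\Var\imath\le CL^2H(\nu)$. Since $\EE\imath=H(\nu)$, Chebyshev's inequality gives $\PP[\imath\le L^3/2]\le C/L$. Thus any decoder is correct up to relabeling with probability at most $C/L+d!\,e^{-L^3/2}$. A $\mathrm{Poisson}(\nu)$ variable exceeds $n$ with probability $1-o(1)$, so part (i) follows.

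To prove \eqref{eq:claim}, it is enough to consider subsequences along which the partition $\Gc_0$ of $V_0$ is constant and $V_0$ converges to some $V_\infty$. The constants below may depend on the subsequence. Set $\epsilon=\eta/8$ and $K=\lceil L^2\rceil$, and split the tests into $K$ independent $\mathrm{Poisson}(\nu/K)$ batches.

\medskip\noindent\textbf{Step 2: The case $V_\infty=0$.}
Let $\Gamma=\nabla\Is(V_0)$. For any $V'\in\Kc_{\Gc_0}$ we have $(1-\epsilon)V'+V_0\prec D_\pi$. If also $V'\preceq R+V_0$, then Lemma~\ref{lem:I} gives
\begin{equation}\label{eq:affine}
(1-\epsilon)\Is(V')\le\Is\big((1-\epsilon)V'+V_0\big)\le\Is(V_0)+\ip{\Gamma}{V'}\le2\Is(V_0)+\ip{\Gamma}{R}.
\end{equation}
Set $\Lambda=2(1+2\epsilon)\nu\Gamma/p$. Define $f_k(x)=pF(k\nu/K,x\Lambda,\Gc_0)$ for $x\ge0$, and $f_k(x)=p\log d$ for $x<0$. For $x\ge0$, \eqref{eq:deriv} gives $-f_k'(x)=(1+2\epsilon)\nu\ip{\Gamma}{\EE R}$. Applying Lemma~\ref{lem:upper} and \eqref{eq:affine} to batch $k+1$, we obtain
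\begin{equation}\label{eq:ode}
f_k(x)+\tfrac1Kf_k'(x)\le f_{k+1}(x)+\tfrac aK,\qquad\text{where } a=3p\Ss(V_0)+CKL .
\end{equation}
We integrate this using the identity
\[
f_k(x)=e^{-Kx}f_k(0)+\int_0^xKe^{-Ky}\big(f_k+\tfrac1Kf_k'\big)(x-y)\,dy .
\]
It follows that $f_k(x)\le\EE f_{k+1}(x-E/K)+a/K$ for all real $x$, where $E$ is a standard exponential variable. The average of $K$ independent copies of $E$ exceeds $1+\epsilon$ with probability at most $e^{-cK}$, and $f_K(x)\le H(\nu)$ for $x\ge0$. Iterating $K$ times therefore gives
\begin{equation}\label{eq:iter}
f_0(1+\epsilon)\le H(\nu)+a+o(1).
\end{equation}

We now apply Lemma~\ref{lem:S}(c) to the matrix $MV_0$, where $M=10/\eta$. Since $V_0\to0$, Lemma~\ref{lem:S}(a) gives $\Ss(MV_0)=(M-o(1))\Ss(V_0)$. Moreover, $\nu\ip{\Gamma}{V_0}\le\nu\Is(V_0)\le(1-\eta)p\Ss(V_0)$. Hence
\[
f_0(1+\epsilon)\ge Mp\Ss(V_0)\big(1-o(1)-(1+\epsilon)(1+2\epsilon)(1-\eta)\big)-CL\ge(5-o(1))p\Ss(V_0)-CL .
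\]
Together with \eqref{eq:iter}, this gives $H(\nu)\ge(2-o(1))p\Ss(V_0)-CL^3\ge cL^9$.

\medskip\noindent\textbf{Step 3: The effect of one batch when $V_\infty\ne0$.}
In this case we cannot replace $\Is$ by a tangent plane, because we only know that it is concave along positive semidefinite directions.

Let $\Gc$ be the set of components of $V_\infty$, which refines $\Gc_0$. Let $V_1$ be obtained from $V_0$ by deleting the edges between different classes of $\Gc$. Then $c\Pi_\Gc\preceq V_1\preceq V_0\preceq V_1+o(1)\Id$, so Lemma~\ref{lem:S}(b) gives $\Ss(V_1)\ge\Ss(V_0)-o(1)$. For $0\preceq V\preceq D_\pi$ with range contained in $\Hc_\Gc$, define
\[
\phi(V)=\frac{\nu\,\Is\big((1-2\epsilon)V+\epsilon V_0\big)}{(1-2\epsilon)p},\qquad
\Gamma(V)=\int_0^1\nabla\phi\big((1-y)V_1+yV\big)\,dy,
\]
where the gradient is taken among symmetric matrices on $\Hc_\Gc$. Then
\begin{equation}\label{eq:secant}
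\phi(V)=\phi(V_1)+\ip{\Gamma(V)}{V-V_1},\qquad\phi(V_1)\le(1-\eta/2)\Ss(V_0).
\end{equation}
By Lemma~\ref{lem:I}(a), $\Gamma(V)$ is positive semidefinite and nonincreasing in $V$. Moreover, $\nabla\phi$ and $\Gamma$ are bounded. Indeed, the argument $\tilde V$ of $\Is$ satisfies $c\Pi_\Gc\preceq\tilde V\preceq CV_0$, so
\[
c\ip{\nabla\Is(\tilde V)}{\Pi_\Gc}\le\Is(\tilde V)\le C\Is(V_0)\le Cp/\nu .
\]

Write $F_k(\Lambda)=F(k\nu/K,\Lambda,\Gc)$ and $M_k=-2\nabla F_k$. With $\lambda=1/L$, set
\[
\omega_k(\Lambda)=\tr\big(M_k(\Lambda)-M_k(\Lambda+\lambda\Id)\big).
\]
Consider a bounded $\Lambda$, and take $\Cc$ and $\mu$ from Lemma~\ref{lem:cells}. By \eqref{eq:cov} and the monotonicity of $M_k$, we have $V_\mu\succeq M_k(\Lambda+\lambda\Id)-o(1)\Id$ with probability $1-o(1)$. On the other hand, $\EE V_\mu\preceq M_k(\Lambda)$. Together, these imply that, in trace norm,
\begin{equation}\label{eq:conc}
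\EE\|V_\mu-M_k(\Lambda)\|\le2\omega_k(\Lambda)+o(1).
\end{equation}

We apply Lemma~\ref{lem:upper} with side information $(\Dc,\Cc)$ and parameter $\epsilon/2$. By purity, $R\preceq V_\mu+Cp^{-1/5}\Pi_\Gc\preceq V_\mu+\frac\epsilon2V_0$, except with probability $e^{-cL^2}$. Outside this exceptional event $V'\preceq V_\mu+\epsilon V_0$, and Lemma~\ref{lem:I}(b) gives $\frac\nu p\Is(V')\le\phi(V_\mu)$. Conditioning on $\Cc$ lowers the information in a batch by at most $2\sqrt p=o(p/K)$. Using \eqref{eq:conc}, we conclude that
\begin{equation}\label{eq:batch}
F_k(\Lambda)-F_{k+1}(\Lambda)\le\tfrac1K\big(\phi(M_k(\Lambda))+C\omega_k(\Lambda)+o(1)\big).
\end{equation}

\medskip\noindent\textbf{Step 4: A monotone interpolation.}
For $x\in[0,1]$, define bounded matrices $\Lambda_k=\Lambda_k(x)$ by the backward recursion
\[
\Lambda_K=x\,\Id,\qquad\Lambda_k=\Lambda_{k+1}+\tfrac2K\,\Gamma\big(M_k(\Lambda_{k+1})\big).
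\]
Each increment is at most $\lambda\Id$. Writing $M=M_k(\Lambda_{k+1})$, we thus have
\[
F_k(\Lambda_{k+1})-F_k(\Lambda_k)\ge\tfrac1K\ip{\Gamma(M)}{M_k(\Lambda_{k+1}+\lambda\Id)}\ge\tfrac1K\big(\ip{\Gamma(M)}{M}-C\omega_k(\Lambda_{k+1})\big).
\]
Combining this with \eqref{eq:secant} and \eqref{eq:batch} gives
\[
F_{k+1}(\Lambda_{k+1})-F_k(\Lambda_k)\ge\tfrac12\ip{\Lambda_k-\Lambda_{k+1}}{V_1}-\tfrac1K\big(\phi(V_1)+C\omega_k(\Lambda_{k+1})+o(1)\big).
\]
We sum over $k$ and apply Lemma~\ref{lem:S}(c) to $F_0(\Lambda_0)$, which yields
\begin{equation}\label{eq:sum}
\frac{H(\nu)}p\ge F_K(x\Id)\ge\Ss(V_1)-\phi(V_1)-\frac x2-\frac CK\sum_{k<K}\omega_k(\Lambda_{k+1}(x))-o(1).
\end{equation}

It remains to choose $x$. The map $\Lambda\mapsto\Gamma(M_k(\Lambda))$ preserves the order $\preceq$, since it is a composition of two maps that reverse it. By induction, $\Lambda_k(x+\lambda)\succeq\Lambda_k(x)+\lambda\Id$ for all $k$, and so
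\[
\omega_k(\Lambda_{k+1}(x))\le\tr M_k(\Lambda_{k+1}(x))-\tr M_k(\Lambda_{k+1}(x+\lambda)).
\]
Over the points $x=i\lambda$ with $0\le i<\lfloor\sqrt L\rfloor$, the right-hand side telescopes to at most $1$. Averaging \eqref{eq:sum} over these points gives $H(\nu)/p\ge\frac\eta2\Ss(V_0)-o(1)\ge c$. This proves \eqref{eq:claim}. \qed

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

\textbf{Step 1: A maximum principle.}
Let $\nu=(1+\eta/3)n^*$. We first show that
\begin{equation}\label{eq:small}
H(\nu)\le C\delta p .
\end{equation}
For $\theta\in[0,1]$, $\Lambda\succeq0$, and any partition $\Gc$, write $a_\theta=1+\delta-\theta$ and define
\[
\Psi(\theta,\Lambda,\Gc)=F(\theta\nu,\Lambda,\Gc)-a_\theta\,\psi(\Lambda/a_\theta)+\delta|\Gc|-\delta\theta-\delta^4\tr\Lambda .
\]
This function attains its maximum at some $(\theta,\Lambda,\Gc)$ with $\tr\Lambda\le C\delta^{-4}\le p^{1/10}$.

Suppose that $\theta=0$. By sub-additivity of entropy and $a_0\ge1$, we have $F(0,\Lambda,\Gc)\le\psi(\Lambda)\le a_0\psi(\Lambda/a_0)$. The maximum is then at most $\delta d$, and evaluating $\Psi(1,0,\{[d]\})$ gives \eqref{eq:small}.

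It remains to rule out $\theta>0$. Let $\bar V=-2\nabla\psi(\Lambda/a_\theta)$. The convexity of $\psi$ gives
\[
\Ss(\bar V)=\psi(\Lambda/a_\theta)+\tfrac12\ip{\Lambda/a_\theta}{\bar V}=-\partial_\theta\big(a_\theta\psi(\Lambda/a_\theta)\big).
\]
Let $\Dc$ be the data \eqref{eq:data} at the maximizer. If $\theta>0$, then $\partial_\theta\Psi\ge0$ there, which means that
\begin{equation}\label{eq:contra}
\frac\nu p\,I(\beta;Y\,|\,X,\Dc)\le\Ss(\bar V)-\delta .
\end{equation}

\medskip\noindent\textbf{Step 2: The posterior at the maximizer.}
Take $\mu$ from Lemma~\ref{lem:cells} with $\lambda=\delta^5$. By maximality and the bound on the Hessian of $\psi$, every unit vector $u$ satisfies
\[
F(\theta\nu,\Lambda,\Gc)-F(\theta\nu,\Lambda+\lambda uu^T,\Gc)\ge\tfrac\lambda2u^T\bar Vu-C\lambda^2/\delta-\delta^4\lambda .
\]
On the event of Lemma~\ref{lem:cells}, which has probability $1-o(1)$, we deduce that $\bar V\preceq V_\mu+C\delta^4\Id$.

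Next, let $\Gc'$ be obtained by splitting one class of $\Gc$ into $G_1$ and $G_2$. Maximality gives $F(\theta\nu,\Lambda,\Gc)-F(\theta\nu,\Lambda,\Gc')\ge\delta$. Let $v_{st}$ be the edge weights of $V_\mu$. On the same event, \eqref{eq:split}, the bound $h_2(x)\le2\sqrt{x(1-x)}$, and Jensen's inequality give
\[
\frac{\delta p}2\le H_\mu(U_{\Gc'})\le2\sum_j\sqrt{m_j(G_1)m_j(G_2)}\le2p\Big(\sum_{s\in G_1,\,t\in G_2}v_{st}\Big)^{1/2}.
\]
Thus every cut of every class has weight at least $\delta^2/16$. Consequently Lemma~\ref{lem:lower} applies, and $V_\mu\succeq c\delta^2\Pi_\Gc$. In particular, either $V_\mu\in\Vc_p$ or $V_\mu=0$.

By the definition of $n^*$ and Lemma~\ref{lem:S}(b), we obtain
\[
\frac{n^*}pI_\mu(\beta;Y|X)\ge(1-o(1))\Ss(V_\mu)-e^{-cL^2}\ge(1-o(1))\Ss(\bar V)-C\delta^4L
\]
with probability $1-o(1)$. Since $\Cc$ is a function of $(\beta,\Dc)$, we have $I(\beta;Y|X,\Dc)\ge\EE I_\mu(\beta;Y|X)$. The left-hand side of \eqref{eq:contra} is therefore at least $\Ss(\bar V)-C\delta^4L$. This is a contradiction, and \eqref{eq:small} follows.

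\medskip\noindent\textbf{Step 3: From small entropy to exact recovery.}
The decoder has three stages.
\begin{itemize}
\item It takes a $\mathrm{Poisson}(\nu)$ number of tests from among the first $\lfloor(1+\eta/2)n^*\rfloor$, which is possible with probability $1-o(1)$. It lists all vectors with posterior probability at least $e^{-p\sqrt\delta}$. The list has at most $e^{p\sqrt\delta}$ elements. By \eqref{eq:small} and Markov's inequality, it contains $\beta$ with probability $1-o(1)$.

\item It picks the element $\tilde\beta$ of the list that has the highest likelihood on the next $\lfloor\eta n^*/3\rfloor$ tests. On $k$ tests, a fixed $b$ is at least as likely as $\beta$ with probability at most $e^{-kh(\beta,b)}$, by the Bhattacharyya bound. Lemma~\ref{lem:hel}(a) thus gives
\[
\PP\big[r(\beta,\tilde\beta)>p\delta^{1/4}\big]\le o(1)+\exp\big(p\sqrt\delta-cp\delta^{1/4}/L\big)=o(1).
\]

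\item It maximizes the likelihood of all $n$ tests over $\{b\in\Bc(\pi):r(b,\tilde\beta)\le p\delta^{1/4}\}$.
\end{itemize}
With probability $1-o(1)$, the last set contains $\beta$ and lies within distance $2p\delta^{1/4}$ of it. For $1\le r\le2p\delta^{1/4}$, the number of vectors at distance $r$ from $\beta$ is at most $d!\binom prd^r=e^{(1+o(1))r\log(p/r)}$. By Lemma~\ref{lem:hel}(b), the probability that any of them is at least as likely as $\beta$ is at most
\[
\sum_{1\le r\le2p\delta^{1/4}}e^{-(\eta-o(1))\,r\log(p/r)}=o(1).
\]
Hence the output is correct up to relabeling with probability $1-o(1)$.

The relabelings add at most $\sum_{\sigma}e^{-nh(\beta,\sigma\beta)}$ to $\pe$, where the sum is over the permutations $\sigma\ne\mathrm{id}$ that preserve $\pi$. Conversely, suppose that $nh(\beta,\sigma\beta)$ is bounded along a subsequence. Then the total variation distance between $P_b^{\otimes n}$ and $P_{\sigma b}^{\otimes n}$ stays bounded away from one, so $\pe\not\to0$. \qed

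\subsection{Proof of Theorem~\ref{thm:tight}}

\textbf{Step 1: The upper bound on $n^*$.}
Choose $A$ such that $\nsc\le p^{A-3}$. The modification leading to \eqref{eq:bounded} changes both $1/\nsc$ and $1/n^*$ by $O(Lp^{-A})$, so we may assume \eqref{eq:bounded}.

Let $V\in\Vc_p$ have trace $\tau$, and let $v_{st}\ge\tau/d^2$ be its largest edge weight. Take $\ell_s=\lfloor pv_{st}/2\rfloor$ and $\ell_t=p\pi_t$, and set the other entries of $\bell$ to zero. This is allowed because $v_{st}\le\pi_s$. By Lemma~\ref{lem:S}(a),
\[
\log|\Bc_{\bell}(\pi)|-\log2\ge\ell_s\log(1+\ell_t/\ell_s)-\log2\ge c\,p\,\Ss(V),
\]
where $c$ depends only on $d$ and $\pi$.

The side information $\beta_{S_{\bell}^c}$ determines the component of $V$ that contains each item's label. It also determines the empirical distribution of the pairs $(m_j,\beta_j)$, and we have
\[
R=\frac{\ell_s\ell_t}{p(\ell_s+\ell_t)}(e_s-e_t)(e_s-e_t)^T\preceq\tfrac12V .
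\]
Lemma~\ref{lem:upper} with $\epsilon=\frac12$ and Lemma~\ref{lem:I}(b) give $I(\beta;Y|\beta_{S_{\bell}^c},X)\le(1+o(1))\Is(V)+e^{-cL^2}$. Optimizing over $V$, we obtain $1/\nsc\le(1+o(1))/(cn^*)+e^{-cL^2}$, and hence $n^*\le C_0\nsc$.

\medskip\noindent\textbf{Step 2: The lower bound on $n^*$.}
By Step~1, Theorem~\ref{thm:main}(ii) applies with $n=\lceil(1+\eta)n^*\rceil$. Fix $\bell$, and suppose first that $\log|\Bc_{\bell}(\pi)|\ge\sqrt L$. Fano's inequality for lists of size $d!$ then gives
\[
n\,I(\beta;Y\,|\,\beta_{S_{\bell}^c},X)\ge(1-o(1))\log|\Bc_{\bell}(\pi)| .
\]
Otherwise, the genie hides at most $|\Bc_{\bell}(\pi)|=o(p)$ items. It therefore reveals an item of every label, which identifies the relabeling. The genie-aided decoder then has $\pe=o(1)$, and \eqref{eq:SC}, which is proved for such decoders, applies. In both cases the error terms are uniform in $\bell$, so $n\ge(1-o(1))\nsc$. Since $\eta$ is arbitrary, the proof is complete. \qed

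\section{Conclusion}

We have shown that under Bernoulli testing with polynomially many tests, the pooled data problem has a phase transition at $n^*$ for every noise model. The mutual information bound of \cite{SC17} always gives the correct scaling, though not always the correct constant.

Our results concern Bernoulli pools of constant density. A general channel can favor particular pool sizes, and it would be interesting to optimize over all designs, including those with very small pools. Our decoder is not efficient, and an efficient decoder for all channels is unlikely, since the model includes learning parities with noise. Another open problem is thus to describe the channels for which $O(n^*)$ Bernoulli tests suffice in polynomial time.

\begin{thebibliography}{99}
\bibitem{Wan16} I.-H. Wang, S.-L. Huang, K.-Y. Lee, and K.-C. Chen, ``Data extraction via histogram and arithmetic mean queries: Fundamental limits and algorithms,'' in \emph{ISIT}, 2016.
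\bibitem{Ala19} A. El Alaoui, A. Ramdas, F. Krzakala, L. Zdeborov\'a, and M. I. Jordan, ``Decoding from pooled data: Sharp information-theoretic bounds,'' \emph{SIAM J. Math. Data Sci.}, 2019.
\bibitem{SC17} J. Scarlett and V. Cevher, ``Phase transitions in the pooled data problem,'' in \emph{NIPS}, 2017. arXiv:1710.06766.
\bibitem{Ati12} G. Atia and V. Saligrama, ``Boolean compressed sensing and noisy group testing,'' \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{SC17b} J. Scarlett and V. Cevher, ``Limits on support recovery with probabilistic models: An information-theoretic framework,'' \emph{IEEE Trans. Inf. Theory}, 2017.
\bibitem{Tan23} N. Tan, P. Pascual Cobo, J. Scarlett, and R. Venkataramanan, ``Approximate message passing with rigorous guarantees for pooled data and quantitative group testing,'' arXiv:2309.15507.
\bibitem{HK22} M. Hahn-Klimroth and D. Kaaser, ``Distributed reconstruction of noisy pooled data,'' arXiv:2204.07491.
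\bibitem{Li26} T. Li, N. Sangwan, X. Li, and A. Mazumdar, ``The noisy quantitative group testing problem,'' arXiv:2601.11797.
\bibitem{Bar19} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a, ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{PNAS}, 2019.
\bibitem{Aub18} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, and L. Zdeborov\'a, ``The committee machine: Computational to statistical gaps in learning a two-layers neural network,'' arXiv:1806.05451.
\bibitem{BM19} J. Barbier and N. Macris, ``The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference,'' \emph{Probab. Theory Relat. Fields}, 2019.
\bibitem{CX21} H.-B. Chen and J. Xia, ``Free energy of multi-layer generalized linear models,'' arXiv:2108.12615.
\bibitem{DM23} T. Dominguez and J.-C. Mourrat, ``Statistical mechanics of mean-field disordered systems: A Hamilton--Jacobi approach,'' arXiv:2311.08976.
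\bibitem{Mon08} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{Eld20} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probab. Theory Relat. Fields}, 2020.
\bibitem{GSV05} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{Gyo90} G. Gy\"orgyi, ``First-order transition to perfect generalization in a neural network with binary synapses,'' \emph{Phys. Rev. A}, 1990.
\bibitem{RPD18} G. Reeves, H. D. Pfister, and A. Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{ISIT}, 2018.
\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
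\bibitem{LP17} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Properties of the entropy and information terms}

\subsection{Proof of Lemma~\ref{lem:S}}

The function $\Ss$ is an infimum of nonnegative, nondecreasing, affine functions, and $\Ss\le\psi(0)\le\log d$. This gives the first sentence of the lemma. It also gives $\Ss(aV)\le a\Ss(V)$ for $a\ge1$.

For (a), let $\Delta=\min_{s\ne t}(e_s-e_t)^T\Lambda(e_s-e_t)$. Considering the closest pair of labels and the union bound, we see that the optimal error probability for estimating $B$ is $\Theta(\Phi(-\sqrt\Delta/2))$. The conditional entropy is at least this error probability, and it is bounded above by Fano's inequality. Hence $\psi(\Lambda)$ is bounded away from zero for bounded $\Delta$, and $\psi(\Lambda)=e^{-(1+o(1))\Delta/8}$ as $\Delta\to\infty$. For a Laplacian $V$, we have $\frac12\ip{\Lambda}{V}\ge\Delta\tau/4$, with equality when $\Lambda=\frac\Delta2\Id$. Optimizing over $\Delta$ proves (a), the optimum being $\Delta=(8+o(1))\log\frac1\tau$ as $\tau\to0$.

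For (b) and (c), write $\Pi=\Pi_\Gc$ and $\Pi^\perp=\Id-\Pi$. Let $\psi_\Gc\le\psi$ be defined like $\psi$, but with the class of $B$ also given. An observation with matrix $a\Pi^\perp$ leaves entropy at most $Ce^{-ca}$ in the class. Given the class, observations with matrices $\Lambda$ and $\Pi\Lambda\Pi$ are equivalent, because the distances between their means agree. Using $\Pi\Lambda\Pi+a\Pi^\perp$ in the definition of $\Ss$, we find that for $V\succeq0$ with range $\Hc_\Gc$,
\begin{equation}\label{eq:Sclass}
\Ss(V+\epsilon\Pi^\perp)\le\psi_\Gc(\Lambda)+\tfrac12\ip{\Lambda}{V}+Ce^{-ca}+\epsilon ad .
\end{equation}
Part (b) follows by taking $a=C\log\frac1\epsilon$, since $V+\epsilon\Id\preceq(1+\epsilon/\gamma)V+\epsilon\Pi^\perp$.

For (c), note that $(O_\Lambda,U_\Gc)$ is obtained from $\beta$ through a memoryless channel. Thus $I(\beta;O_\Lambda,U_\Gc)\le p(H(\pi)-\psi_\Gc(\Lambda))$. Since $H(\beta)\ge pH(\pi)-CL$, we get $F(0,\Lambda,\Gc)\ge\psi_\Gc(\Lambda)-CL/p$. Now apply \eqref{eq:Sclass} with $\epsilon=0$ and $a\to\infty$. \qed

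\subsection{Proof of Lemma~\ref{lem:I}}

Fix an output $y$. Let $\Delta\sim\Nrm(0,\kappa pV)$ and $u(z)=\EE\,w_{\rho(z+\Delta)}(y)$. By \eqref{eq:bounded}, $u$ is bounded above and away from zero, and it has bounded derivatives along $\Hc_\Gc$. All spatial derivatives below are taken along $\Hc_\Gc$. Since the law of $N^*$ does not depend on $V$,
\[
\Is(V)=\mathrm{const}-\int\EE[u(Z)\log u(Z)]\,\bar W(dy).
\]

\textbf{Step 1: Derivatives.}
When $V$ moves in a direction $\Gamma$, each component of $\mathbf u=(u,\nabla u)$ evolves by a heat equation, while the covariance of $Z$ moves in the opposite direction. The first-order terms cancel, and for smooth $\varphi$ we get
\[
\partial_\Gamma\,\EE\varphi(\mathbf u(Z))=-\frac{\kappa p}2\sum_{k,l}\Gamma_{kl}\,\EE\,\nabla^2\varphi(\mathbf u)[\partial_k\mathbf u,\partial_l\mathbf u].
\]
We apply this first to $u\log u$, and then to $\nabla u^T\Gamma\nabla u/u$. With $Q=\nabla^2\log u$, the results are
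\[
\partial_\Gamma\Is=\frac{\kappa p}2\int\EE\,\frac{\nabla u^T\Gamma\nabla u}u\,d\bar W,\qquad
\partial_{\Gamma'}\partial_\Gamma\Is=-\frac{(\kappa p)^2}2\int\EE\big[u\tr(\Gamma Q\Gamma'Q)\big]\,d\bar W .
\]
For $\Gamma,\Gamma'\succeq0$, the first is nonnegative and the second is nonpositive. Together with $\Is\ge0$, this proves (a). Part (b) follows from (a) and the continuity of $\Is$ on $\Kc_\Gc$.

\medskip\noindent\textbf{Step 2: Comparison with $\Js$.}
By \eqref{eq:bounded}, we have $D(W_x\|W_{x'})\le CL\int(\sqrt{w_x}-\sqrt{w_{x'}})^2d\bar W$. Applying this to two copies of $N^*$ that are independent given $Z$, and using the convexity of $D$, we obtain $\Is(V)\le CL\,\Js(V)$.

Now write $Z\sim\Nrm(Z',\kappa p(K-1)V)$, where $Z'$ is the side information in the model for $KV$. Let $\Ent f=\EE f\log f-\EE f\log\EE f$. By the chain rule,
\[
\Is(KV)=\Is(V)+\int\EE\Ent(u(Z)\,|\,Z')\,d\bar W .
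\]
Split $u=f^2+v$, where $f(z)$ and $v(z)$ are the mean and variance of $\sqrt{w_{\rho(z+\Delta)}(y)}$. The functional $\Ent$ is convex and homogeneous, so $\Ent u\le\Ent f^2+\Ent v$.

Gaussian integration by parts and Bessel's inequality give $\kappa p\,\nabla f^TV\nabla f\le v$. The Gaussian logarithmic Sobolev inequality \cite{BLM13} states that $\Ent f^2\le2\EE[\nabla f^T\Sigma\nabla f]$ under a Gaussian law with covariance $\Sigma$. Hence
\[
\Ent(f^2\,|\,Z')\le2(K-1)\bar v,\qquad\text{where }\bar v=\EE[v(Z)\,|\,Z'].
\]
Since $v\le p^A$, we also have $\Ent(v\,|\,Z')\le\bar v\log(p^A/\bar v)\le3AL\bar v+p^{-A}$. As $\int\EE\bar v\,d\bar W=\Js(V)$, this proves (c). \qed

\section{Structure of the posterior distribution}

\subsection{Proof of Lemma~\ref{lem:var}}

By symmetry among the items, the law of $\imath$ given $\beta$ does not depend on $\beta$. Given $\beta$, it is a function of a Poisson process of tests and an independent standard Gaussian vector $(g_j)$. The Poincar\'e inequalities for these two objects \cite{LP17,BLM13} tensorize, and give
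\[
\Var\imath\le\nu\,\EE\xi^2+\sum_j\EE|\nabla_{g_j}\imath|^2,
\]
where $\xi$ is the decrease in $\imath$ caused by one more test. Direct differentiation gives $\nabla_{g_j}\imath=\Lambda^{1/2}(\EE[\beta_j|\Dc]-\beta_j)$, so the sum is at most $2p\tr\Lambda$.

The variable $\xi$ is the conditional information density of the new test. Thus $\EE\xi=p|\partial_\nu F|$ and $\EE e^{-\xi}=1$, and $|\xi|\le2AL$ by \eqref{eq:bounded}. The elementary inequality $\xi^2\le C(1+|\xi|)(\xi-1+e^{-\xi})$ then gives $\EE\xi^2\le CL\,\EE\xi$, which proves the first bound.

Finally, $|\partial_\nu F|$ is nonincreasing in $\nu$, because the tests are independent given $\beta$. Hence $\nu|\partial_\nu F|\le\log d$, which proves the second bound. \qed

\subsection{Proof of Lemma~\ref{lem:cells}}

\textbf{Step 1: A greedy decomposition.}
View $\Bc(\pi)$ as a subset of the ball of radius $\sqrt p$ around the origin of $\RR^{dp}$, and let $P$ be the posterior given $\Dc$. Choose a closed ball $\mathbb B$, with center $z$ and radius $r$, that maximizes $\log P(\mathbb B)-r^2/\sqrt p$. Comparison with the whole ball shows that $P(\mathbb B)\ge e^{-\sqrt p}$.

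For a unit vector $u$ and $t>0$, the set $\{b\in\mathbb B:(b-z)\cdot u\ge t\}$ lies in the ball with center $z+tu$ and squared radius $r^2-t^2$. By maximality, $\mu=P(\cdot\,|\,\mathbb B)$ gives it mass at most $e^{-t^2/\sqrt p}$. It follows that the mean $m$ of $\mu$ is within $p^{1/4}$ of $z$, and that
\[
\mu\big\{b:|(b-m)\cdot u|\ge(L+1)p^{1/4}\big\}\le2e^{-L^2}.
\]
Each entry in \eqref{eq:pure} has the form $\frac1p(\beta-m)\cdot x$, where $x$ is independent of $\beta$ and $|x|\le\sqrt p$. Hence $\mu$ is pure.

Remove $\mathbb B$, renormalize, and repeat. Let $\Cc$ be the step at which $\beta$ is removed. Each step removes at least a fraction $e^{-\sqrt p}$ of the remaining mass. Thus $\EE[\Cc|\Dc]\le e^{\sqrt p}$, and so $H(\Cc|\Dc)\le1+\sqrt p$.

\medskip\noindent\textbf{Step 2: Concentration.}
Let $O$ be either empty, or $U_{\Gc'}$, or a fresh observation $O_{\lambda uu^T}$. By Lemma~\ref{lem:var}, the variable $-\log\PP[\beta|\Dc,O]$ has standard deviation at most $Cp^{0.55}$. It exceeds $-\log\PP[\beta|\Dc,\Cc,O]$ by a nonnegative quantity with mean at most $2\sqrt p$. Taking conditional expectations given $(\Dc,\Cc)$, we get $\EE|H_\mu(\beta|O)-H(\beta|\Dc,O)|\le Cp^{0.55}$. Hence
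\[
\PP\big[\,|I_\mu(\beta;O)-I(\beta;O|\Dc)|>p^{0.7}\,\big]\le Cp^{-0.15}.
\]
For $O=U_{\Gc'}$, this gives \eqref{eq:split}.

For $O=O_{\lambda uu^T}$, the I-MMSE relation gives $I_\mu(\beta;O)\le\frac{p\lambda}2u^TV_\mu u$. Since $2p^{-0.3}/\lambda\le\delta^5$, this proves \eqref{eq:cov} for a fixed $u$. We take a union bound over a $\delta^5$-net of the unit sphere, which has at most $Cp^{0.05}$ points. Both sides of \eqref{eq:cov} are $C$-Lipschitz in $u$, so the bound extends to all unit vectors. \qed

\section{The information in a single test}

\subsection{A Gaussian comparison}

For random vectors of bounded dimension, we write $T\approx T'$ if, uniformly over measurable $f$ with values in $[0,1]$,
\[
|\EE f(T)-\EE f(T')|\le o(1)\,\EE f(T')+e^{-cL^2}.
\]
This relation is symmetric and transitive, and it is preserved by measurable maps and by mixtures. If $|f|\le p^{O(1)}$, the same bound holds with $\EE|f(T')|$ on the right.

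We use the following fact, which is seen by comparing densities within $L$ standard deviations of the mean:
\begin{equation}\label{eq:gauss}
|a-a'|^2+\|\Sigma-\Sigma'\|=o\big(\lambda_{\min}(\Sigma)/L^2\big)\quad\Longrightarrow\quad\Nrm(a,\Sigma)\approx\Nrm(a',\Sigma').
\end{equation}
The next lemma is a local limit theorem, proved by the classical method of exponential tilting.

\begin{lem}\label{lem:llt}
Let $a_1,\dots,a_p\in\ZZ^k\times\RR^l$, where $k$, $l$, and $\max_j|a_j|$ are bounded. Suppose that the integer parts that occur at least $L^8$ times generate $\ZZ^k$. Let $\zeta\in\RR^l$ be Gaussian with covariance between $L^8\Id$ and $Cp\,\Id$, and let $\xi$ be uniform on $[-\frac12,\frac12)^k$, with $X,\zeta,\xi$ independent. Let $T=\sum_jX_ja_j+(0,\zeta)$ have mean $a$ and covariance $\Sigma$. Then $\Sigma\succeq cL^8\Id$ and $T+(\xi,0)\approx\Nrm(a,\Sigma)$.
\end{lem}

\begin{proof}
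Write $\omega=(\omega_1,\omega_2)\in\RR^k\times\RR^l$ and $|\omega|_\Sigma^2=\omega^T\Sigma\omega$. The noise $\zeta$ gives $|\omega|_\Sigma^2\ge L^8|\omega_2|^2$, and the frequent integer parts give $|\omega|_\Sigma^2\ge L^8(c|\omega_1|^2-C|\omega_2|^2)$. Hence $\Sigma\succeq cL^8\Id$.

Let $x\in\ZZ^k\times\RR^l$ be such that $\lambda=\Sigma^{-1}(x-a)$ has $|\lambda|_\Sigma\le L$. Let $\chi$ be the cumulant generating function of $T-a$. By Fourier inversion, the density of $T$ at $x$ is a normalizing constant times
\[
\int\exp\big(\chi(\lambda+i\omega)-(\lambda+i\omega)\cdot(x-a)\big)\,d\omega,
\]
where $\omega_1$ ranges over the torus and $\omega_2$ over $\RR^l$.

If $|\omega|_\Sigma\le L$, then $z=\lambda+i\omega$ has $|z|\le CL^{-3}$, and
\[
\chi(z)=\tfrac12z^T\Sigma z+O\Big(\sum_j|z\cdot a_j|^3\Big)=\tfrac12z^T\Sigma z+O(1/L).
\]
The integrand is then $(1+o(1))e^{-|\lambda|_\Sigma^2/2-|\omega|_\Sigma^2/2}$. This region therefore contributes $1+o(1)$ times the Gaussian density at $x$.

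Elsewhere, we use the fact that tilting by $\lambda$ leaves the $X_j$ independent, with parameters $q+o(1)$. The modulus of the integrand is thus at most
\[
Ce^{-|\lambda|_\Sigma^2/2}\exp\Big(-c\sum_j\big(1-\cos(\omega\cdot a_j)\big)-\tfrac12\Var(\omega_2\cdot\zeta)\Big).
\]
If $|\omega|$ is below a small constant, the last factor is at most $e^{-c|\omega|_\Sigma^2}$. Otherwise it is at most $e^{-cL^8(1+|\omega_2|^2)}$. Indeed, either $|\omega_2|$ is bounded below, or $\omega_2$ is small and $\omega_1$ is bounded away from zero on the torus. In the latter case, one of the frequent generators keeps $1-\cos(\omega\cdot a_j)$ bounded below. Since $\det\Sigma\le p^C$, both remaining regions are negligible.

Shifting $x$ by $(\xi,0)$ changes the Gaussian density by a factor $1+O(L^{-3})$. Finally, by Bernstein's inequality, both laws give mass at most $e^{-cL^2}$ to the points with $|\lambda|_\Sigma>L/2$.
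\end{proof}

We refer to the addition of $\xi$ as \emph{dithering}. It is undone by rounding. Thus Lemma~\ref{lem:llt} applies to arbitrary functions of the exact counts, which is why the channel needs no regularity.

\subsection{Proof of Lemma~\ref{lem:upper}}

We use the coordinates $(\bar x,\check x)$ of $\Gc_0$. Round each $m_j$ to a probability vector $\hat m_j$ on the same class, with entries in $\frac1p\ZZ$. The matrix $\hat R$, defined like $R$ but from $\hat m$, satisfies $\hat R\preceq R+\frac Cp\Pi_{\Gc_0}\preceq R+\frac\epsilon2V_0$. The statistic $T=\sum_j\hat m_j\beta_j^T$ takes polynomially many values. Conditioning on it costs at most $CL$ in mutual information, and costs nothing under the last hypothesis of the lemma.

Fix $\Dc$ and $\beta$. Let $N=N(\beta,X)$ and $\hat Z=\sum_jX_j\hat m_j+\zeta$, where $\zeta\sim\Nrm(0,\frac\epsilon2\kappa pV_0)$. The vectors $N$ and $\hat Z$ have the same class totals. We apply Lemma~\ref{lem:llt} with integer part $(\bar N,\check N)$, and with the remaining coordinates of $\hat Z$ as the real part. It shows that the dithered pair $(\tilde N,\tilde Z)$ satisfies $(\tilde N,\tilde Z)\approx(N^*,Z^*)$, where $(N^*,Z^*)$ is Gaussian with the mean and covariance of $(N,\hat Z)$. This Gaussian law depends only on $(\Dc,T)$, and $\rho(\tilde N)=N$.

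Define $V'$ by $\kappa pV'=\Cov(N^*|Z^*)$. Then $V'\in\Kc_{\Gc_0}$. Using $Z^*$ itself as an estimate of $N^*$ shows that $V'\preceq\hat R+\frac\epsilon2V_0\preceq R+\epsilon V_0$. With $Q_z=\EE[W_{\rho(N^*)}|Z^*=z]$, we have $\EE D(W_{\rho(N^*)}\|Q_{Z^*})=\Is(V')$.

Let $Q$ be the law of $(X,Y)$ obtained by drawing $X$, forming $\tilde Z$, and drawing $Y\sim Q_{\tilde Z}$. It depends only on $(\Dc,T)$. By convexity,
\[
D(P_\beta\|Q)\le\EE D(W_N\|Q_{\tilde Z})\le(1+o(1))\Is(V')+e^{-cL^2}.
\]
The lemma follows, since $I(\beta;\mathrm{batch}\,|\,\Dc,T)\le\nu\,\EE D(P_\beta\|Q)$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

\textbf{Step 1: Two posterior samples.}
Write $V=V_\mu\succeq c\delta^2\Pi_\Gc$. Draw $\beta,\beta'\sim\mu$ independently, and set
\[
N=N(\beta,X),\qquad N'=N(\beta',X),\qquad\hat Z=\sum_jX_jm_j+\zeta,\qquad\zeta\sim\Nrm(0,\kappa p\delta^3\Pi_\Gc).
\]
The vectors $N$, $N'$, and $\hat Z$ have the same class totals. By purity, except with probability $e^{-cL^2}$, the averages over $j$ of $\beta_jm_j^T$, $\beta_j'm_j^T$, and $\beta_j\beta_j'^{\,T}$ all equal $D_\pi-V+O(p^{-1/5})$. Fix such a pair $(\beta,\beta')$.

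At least $c\delta^2p$ items have $(\beta_j,\beta_j')=(e_s,e_t)$ whenever $s=t$ or $v_{st}\ge c\delta^2$. By the connectivity assumption, these items generate the full integer lattice in the coordinates $(\bar N,\check N,\check N')$. Hence Lemma~\ref{lem:llt} applies, and the dithered triple satisfies
\[
(\tilde N,\tilde N',\tilde Z)\approx(N^*,N'^*,Z^*):=(Z+\Delta,\ Z+\Delta',\ Z+\zeta).
\]
Here $Z$ is as in \eqref{eq:model}, $\Delta,\Delta'\sim\Nrm(0,\kappa pV)$, and $Z,\Delta,\Delta',\zeta$ are independent. We have also used \eqref{eq:gauss}: in the above coordinates, the covariances differ by $O(p^{4/5})$, and the smallest eigenvalue is at least $c\delta^3p$.

Given $Z^*$, the cross-covariance of $N^*$ and $N'^*$ is $O(\delta^3p)$, while the conditional covariance of each is at least $c\delta^2p\,\Pi_\Gc$. By \eqref{eq:gauss} again, we may replace the triple by one in which $N^*$ and $N'^*$ are independent given $Z^*$, with the same conditional marginals. This law does not depend on $(\beta,\beta')$, so the comparison also holds after averaging over them.

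\medskip\noindent\textbf{Step 2: The predictive distribution.}
Let $Q_z=\EE[w_{\rho(N^*)}|Z^*=z]$, and identify densities with the corresponding distributions. Since $Z^*$ is a degraded version of $Z$,
\[
I^*:=\EE D(w_{\rho(N^*)}\|Q_{Z^*})\ge\Is(V).
\]
The variable $\tilde Z$ is independent of $(\beta,\beta')$ given $X$. With $\bar w_X=\EE[w_N|X]$, we therefore have
\begin{equation}\label{eq:comp}
I_\mu(\beta;Y|X)=\EE D(w_N\|Q_{\tilde Z})-\EE D(\bar w_X\|Q_{\tilde Z}).
\end{equation}
By Step~1, the first term is at least $(1-o(1))I^*-e^{-cL^2}$.

The second term is at most the corresponding $\chi^2$-divergence, which equals $\EE k(N,N',\tilde Z)$ for
\[
k(x,x',z)=\int\frac{(w_x-Q_z)(w_{x'}-Q_z)}{Q_z}\,d\bar W .
\]
Under the Gaussian law of Step~1, conditional independence gives $\EE k=0$. Writing $w=w_{\rho(N^*)}$ and $Q=Q_{Z^*}$, it also gives
\[
\EE|k|\le\EE\int\frac{\EE[\,|w-Q|\mid Z^*]^2}Q\,d\bar W\le4\,\EE\int(\sqrt w-\sqrt Q)^2\,d\bar W\le4I^*.
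\]
The middle step uses Cauchy--Schwarz and $\EE[(\sqrt w+\sqrt Q)^2|Z^*]\le4Q$. Since $|k|\le p^{3A}$, the second term in \eqref{eq:comp} is at most $o(1)I^*+e^{-cL^2}$. \qed

\subsection{Proof of Lemma~\ref{lem:hel}}

\textbf{Step 1: The Laplacian of a pair.}
Suppose first that $r\ge L^{11}$. Call $(s,t)$ \emph{heavy} if at least $L^{10}$ items have $(b_j,b_j')=(e_s,e_t)$. Let $a_{st}$ be the number of such items if $(s,t)$ is heavy, and zero otherwise. With $a_s=(a_{st})_{t\in[d]}$, define the Laplacian
\[
V=\frac1p\sum_s\Big(\diag(a_s)-\frac{a_sa_s^T}{\|a_s\|_1}\Big)\preceq D_\pi .
\]
The heavy pairs form a bipartite graph with no isolated vertices. Its components induce a partition of the labels of $b$, and a partition $\Gc$ of the labels of $b'$. If $(s,t)$ is heavy and $t^*\ne t$ maximizes $a_{st^*}$, then $v_{tt^*}\ge L^{10}/(dp)$. Hence the components of $V$ are the classes of $\Gc$, and its nonzero eigenvalues are at least $L^9/p$.

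We have $p\tr V\ge\sum_s(\|a_s\|_1-\|a_s\|_\infty)$. If the maximizers $s\mapsto t^*$ form a permutation, this sum is at least $r-d^2L^{10}$. If they do not, then some label is missed, and the sum is at least $p\min_t\pi_t-d^2L^{10}$. Thus $V\in\Vc_p$, and
\begin{equation}\label{eq:trace}
p\tr V\ge cr,\qquad\text{and}\qquad p\tr V=(2+o(1))r\ \text{ if }r=o(p),
\end{equation}
where the second statement follows by expanding $\|a_s\|_1-\|a_s\|_2^2/\|a_s\|_1$.

\medskip\noindent\textbf{Step 2: Comparison with $\Js(V)$.}
Let $N=N(b,X)$ and $N'=N(b',X)$, and let $\|\cdot\|$ be the norm of $L^2(\bar W)$. Then $h(b,b')=\frac12\EE\|\sqrt{w_N}-\sqrt{w_{N'}}\|^2$.

Condition on $X_j$ for the at most $d^2L^{10}$ items that are not in heavy pairs. The class totals of $N$ and $N'$ then differ by constants, so the pair is described by $(\bar N',\check N',\check N)$. Since each component of the bipartite graph is connected, the heavy pairs generate the full integer lattice in these coordinates. By Lemma~\ref{lem:llt}, we may replace $(N,N')$ by the rounding of a Gaussian pair $(N^*,N'^*)$ with the same mean and covariance. For this pair, $\Cov(N'^*|N^*)=\kappa pV$.

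Let $N''^*$ be a copy of $N'^*$ that is independent of it given $N^*$. The conditional mean is the best mean-square predictor of $\sqrt{w_{\rho(N'^*)}}$ from $N^*$. The Gaussian counterpart of $h(b,b')$ is therefore at least
\[
\tfrac14\,\EE\big\|\sqrt{w_{\rho(N'^*)}}-\sqrt{w_{\rho(N''^*)}}\big\|^2 .
\]
The difference $N'^*-N''^*$ has law $\Nrm(0,2\kappa pV)$ and is independent of the sum $N'^*+N''^*$. The same is true of two conditionally independent copies of $N^*$ in \eqref{eq:model}. In these two models, the sums have covariance at least $cp\,\Id$, and their means and covariances differ by $O(L^{10})$. By \eqref{eq:gauss}, we conclude that
\begin{equation}\label{eq:hJ}
h(b,b')\ge(\tfrac12-o(1))\Js(V)-e^{-cL^2}.
\end{equation}

By the definition of $n^*$, we have $\Is\ge p\Ss/n^*\ge p^{2-A}$ on $\Vc_p$, so the additive errors in \eqref{eq:hJ} and Lemma~\ref{lem:I}(c) are negligible. Taking $K=1$ in that lemma gives $n^*h(b,b')\ge cp\Ss(V)/L$. Part (a) now follows from Lemma~\ref{lem:S}(a) and \eqref{eq:trace}.

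If $r\le2p\delta^{1/4}$, we take $K=L^2$ instead. Then $KV\in\Vc_p$, and
\[
n^*h(b,b')\ge(1-o(1))\frac{p\,\Ss(KV)}{4K}=(1-o(1))\,r\log\frac pr .
\]
This proves (b) for $r\ge L^{11}$.

\medskip\noindent\textbf{Step 3: Very close pairs.}
Let $1\le r<L^{11}$ and $h=h(b,b')$. Let $T$ be the Markov operator on $\Bc(\pi)$ that moves a vector to a uniformly random one, subject to the two having the same joint empirical distribution as $(b,b')$. It preserves the uniform distribution. A step of $T$ changes the labels of $r$ items, sampled uniformly within their labels, and applies a fixed permutation of $[d]$. A step of the adjoint $T^*$ has the same form, with the inverse permutation.

The map $\varphi(b)=\sqrt{dP_b}$ takes values in the unit sphere of a Hilbert space, and $\ip{\varphi}{T\varphi}=1-h$ by symmetry among the items. Let $K=\lceil L^{11}\rceil$. By Cauchy--Schwarz, and Jensen's inequality for the spectral measure of $T^*T$,
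\[
1-2Kh\le(1-h)^{2K}\le\ip{\varphi}{T^*T\varphi}^K\le\ip{\varphi}{(T^*T)^K\varphi}=1-\EE\,h(b,b''),
\]
where $b''$ is obtained from $b$ by $2K$ alternating steps.

With probability $1-O(K^2r^2/p)$, no item is changed twice. In that case $r(b,b'')=2Kr\in[L^{11},4L^{22}]$, and Step~2 applies. We obtain $2Kn^*h\ge(1-o(1))\,2Kr\log p$, which proves (b). \qed

\end{document}
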